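# A Short Proof of the Regret Bound for Choice Bandits

Claude

*Autonomous unpublished manuscript*

## A Organization

This note gives a short proof of the main result of Agarwal, Johnson and Agarwal [1], the regret bound for their Winner Beats All (WBA) algorithm (their Theorem 2). Section B discusses earlier work, and Section C sets out the model and the algorithm. Section D contains the whole proof. It also improves the coefficient of $\log T$ from $n\Delta_{\max}/\Delta_{\min}^2$ to $\sum_i 2/\Delta_i$, and needs only $C\ge\Delta_{\min}^{-3}$ in place of $C\ge\Delta_{\min}^{-4}$. Section E examines how WBA schedules its trials. Section F states the two textbook inequalities used.

**Scope.** The proof in [1] relies on two properties of the schedule, called (R1) and (R2) below. From the same properties, with (R2) weakened, I obtain both bounds of the theorem for every set size $k\le n$.

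One caveat applies to both proofs: the form of (R2) used in [1] is not automatic when $k>2$. Section E therefore treats a fully specified schedule. If it uses pairs in a random half of its rounds, the stated bounds hold unconditionally for every $k$. If it always fills its sets, they hold for $k=O(\log n)$, and a counterexample shows that the general bound can fail for $k=\Theta(n)$. I worked from the description of WBA in the supplementary material of [1], and have not checked the two properties against the pseudocode in its main text.

## B Related Work

I know of no earlier simplification of the analysis in [1]. Table 1 compares the two proofs.

**Choice bandits:** The model, the algorithm and the division of the regret into three parts come from [1]. So does the union bound over subsets of anchors in Lemma 3. The argument here needs neither their coupling lemma nor their lemma on the cost of coin tosses.

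**Minimum empirical divergence:** The elimination test of WBA descends from RMED [2] and DMED [3]. Bounding the time for which the best arm is excluded by the exponential of its empirical divergence is an idea from this line of work.

**Random walks in dueling bandits:** Chen and Frazier [4, 5] analyze differences between wins and losses as biased random walks. Lemma 4 is a variant of the occupation bound in [4, Lemma 1], proved here directly.

**Self-bounding arguments:** Bounding the regret by a fraction of itself is familiar from Tsallis-INF [6], and Saha and Gaillard [7] use it for dueling bandits. They start from an adversarial regret guarantee for a different algorithm. Lemma 5 gets its inequality from the elimination test alone.

**Other multiway settings:** Haddenhorst et al. [8] study the sample complexity of identifying a generalized Condorcet winner. Akash et al. [9] study regret under the pairwise-subset choice model.

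| Step | Proof in [1] | This note |
|---|---|---|
| Pairwise estimates | Coupling with i.i.d. coins | Not needed |
| Best arm inactive | Tail bounds, integration by parts, an imported divergence estimate | Ville's inequality and a geometric series |
| Best arm active, wrong anchor | Sum of tail bounds | A telescoping sum |
| Best arm is the anchor | Coin-cost lemma, sample threshold, tail bounds | Regret equals an expected margin, which bounds itself |

Table 1: The ingredients of the two proofs.

## C Problem Setup and the WBA Algorithm

**Model.** There are $n$ arms, and $2\le k\le n$. In trial $t$ the learner plays a set $S_t\subseteq[n]$ of at most $k$ arms. It observes a choice $y_t$, equal to $i\in S_t$ with probability $P_{i|S_t}$ given the past. Under the generalized Condorcet condition (GCC), some arm $i^*$ has $P_{i^*|S}>P_{i|S}$ whenever $i^*,i\in S$ and $i\ne i^*$. The regret is

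$$R(T)=\sum_{t=1}^T\sum_{i\in S_t}\big(P_{i^*|S_t\cup\{i^*\}}-P_{i|S_t\cup\{i^*\}}\big),$$

so trial $t$ costs at most $|S_t|$. For $i\neq i^*$ let

$$\Delta_i=\min_{S\ni i^*,i;\ |S|\le k}\ \frac{P_{i^*|S}-P_{i|S}}{P_{i^*|S}+P_{i|S}}.$$

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of this ratio over all such $i$ and $S$. In the multinomial logit (MNL) model, $P_{i|S}\propto e^{v_i}$, so $\Delta_i$ equals $\Delta^{\rm MNL}_{i^*i}=(e^{v_{i^*}}-e^{v_i})/(e^{v_{i^*}}+e^{v_i})$. By the definition of $\Delta_i$, whenever $i^*,i\in S_t$,

$$\Pr\big(y_t=i^*\ \big|\ \text{past},\ S_t,\ y_t\in\{i^*,i\}\big)\ \ge\ \frac{1+\Delta_i}{2}.\tag{C.1}$$

**The test.** Before seeing $y_t$, WBA names one arm $a_t\in S_t$ as the *anchor*. Call the other arms of $S_t$ *challengers*. Among the trials up to $t$ with anchor $j$ and challenger $i$, let $w_{ij}(t)$ count those won by $i$, and $\ell_{ij}(t)$ those won by $j$. With $d$ the Bernoulli Kullback–Leibler divergence, put

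$$I(w,\ell)=(w+\ell)\,d\Big(\frac{w}{w+\ell},\frac12\Big)\quad\text{if }w<\ell,\qquad I(w,\ell)=0\quad\text{otherwise}.$$

Given a parameter $C\ge1$, arm $i$ *passes* at time $t$ if

$$\sum_{j\in S}I\big(w_{ij}(t),\ell_{ij}(t)\big)\le\log t+|S|\log(nC)\qquad\text{for all }S\subseteq[n]\setminus\{i\}.\tag{C.2}$$

This is the condition $\mathcal J_i(t,C)$ of [1]. Trials are grouped into rounds. All arms are *active* in the first round. In each later round, the active arms are those that passed at the last trial of the preceding round. The algorithm does not know $T$, so we regard it as running forever.

**The schedule.** Two arms *meet* in a trial if one is the anchor and the other is a challenger. Let $X_i(t)$ be the wins of $i^*$ minus the wins of $i$ in their meetings up to time $t$. (Section D is unchanged if only meetings anchored at $i$ are counted.)

Trial $t$ is a *rematch* if $i^*$ meets an arm $i$ with $X_i(t-1)\le0$ and one of the two is chosen. A round is *misanchored* if $i^*$ is active but some trial has another anchor. The schedule obeys two rules, with parameters $B$ and $q>0$.

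- **(R1)** A round has between $1$ and $n$ trials, its challengers are active, and the sizes of its sets sum to at most $B$.
- **(R2)** For every $r$, $\ \Pr(\text{round }r\text{ contains a rematch})\ge q\cdot\Pr(\text{round }r\text{ is misanchored})$.

In [1], (R1) is used with $B=O(n\log n)$ in the proofs of Theorem 2 and Lemma 6. Rule (R2) is used with $q=1$, through the remark after Lemma 5 and the first line of that lemma's proof.

## D Proof of Regret Bound for WBA

**Theorem 1.** *Under any GCC model, WBA with $C\ge\Delta_{\min}^{-3}$ and a schedule obeying (R1) and (R2) satisfies, for every $T\ge1$,*

$$\mathbf E[R(T)]\le\sum_{i\ne i^*}\frac{2\log(nCT)}{\Delta_i}+2n^2+2B+\frac{2B}{q}\sum_{i\ne i^*}\frac1{\Delta_i^2}.$$

**Corollary 2** (Theorem 2 of [1]). *Suppose $B/q=O(n\log n)$, as in [1]. For every $k\le n$ and $C\ge\Delta_{\min}^{-4}$,*

$$\mathbf E[R(T)]\le O\Big(\frac{n^2\log n}{\Delta_{\min}^2}\Big)+O\Big(n\log(TC)\,\frac{\Delta_{\max}}{\Delta_{\min}^2}\Big).$$

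*Under an MNL model,*

$$\mathbf E[R(T)]\le O\Big(\frac{n^2\log n}{(\Delta^{\rm MNL}_{\min})^2}\Big)+O\Big(\sum_{i\ne i^*}\frac{\log(TC)}{\Delta^{\rm MNL}_{i^*i}}\Big).$$

The proof uses three lemmas, each under the hypotheses of Theorem 1. The first two count the rounds that can have an anchor other than $i^*$.

**Lemma 3** (Rounds with $i^*$ inactive). *The expected number of rounds in which $i^*$ is inactive is at most $2$.*

**Lemma 4** (Misanchored rounds). *The expected number of misanchored rounds is at most $\frac2q\sum_{i\ne i^*}\Delta_i^{-2}$.*

The third covers all trials anchored at $i^*$.

**Lemma 5** (Regret under the anchor $i^*$). *For each $i\ne i^*$,*

$$R_i:=\mathbf E\Big[\sum_{t=1}^T\mathbb 1[a_t=i^*,\,i\in S_t]\,\big(P_{i^*|S_t}-P_{i|S_t}\big)\Big]\le\frac{2\log(nCT)}{\Delta_i}+2n.$$

*Proof of Theorem 1 and Corollary 2.* The trials anchored at $i^*$ contribute $\sum_{i\ne i^*}R_i$. Every other trial lies in a round counted by Lemma 3 or Lemma 4, and a round costs at most $B$. Adding the three bounds proves the theorem.

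For the corollary, write $\log(nCT)=\log n+\log(TC)$. Everything except $\sum_{i\ne i^*}2\log(TC)/\Delta_i$ is then $O(n^2\log n/\Delta_{\min}^2)$. This is already the MNL bound. The general bound follows from $1/\Delta_i\le\Delta_{\max}/\Delta_{\min}^2$. $\square$

### D.1 Proof of Lemma 3

The length of time for which a bad record can exclude $i^*$ cancels against the probability of ever seeing that record.

*Proof.* Write $\Delta=\Delta_{\min}$ and $p=(1+\Delta)/2$. If $\Delta=1$, then $i^*$ never loses and always passes, so assume $\Delta<1$.

A *record* $\rho$ is a nonempty set $S\subseteq[n]\setminus\{i^*\}$ together with integers $0\le w_j<\ell_j$ for $j\in S$. It *appears* at time $t$ if $(w_{i^*j}(t),\ell_{i^*j}(t))=(w_j,\ell_j)$ for all $j\in S$. With $x_j=w_j/(w_j+\ell_j)$ and $0^0=1$, put

$$H_\rho=\prod_{j\in S}e^{I(w_j,\ell_j)}=\prod_{j\in S}(2x_j)^{w_j}(2-2x_j)^{\ell_j},\qquad V_\rho=\prod_{j\in S}(1+\Delta)^{w_j}(1-\Delta)^{\ell_j}.$$

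Suppose $i^*$ fails (C.2) at time $t$. Deleting the zero terms from a violated inequality shows that some record appears with $t<H_\rho/(nC)^{|S|}$. Each record therefore accounts for at most $H_\rho/(nC)^{|S|}$ failure times.

Fix $\rho$ and consider

$$M_t=\prod_{j\in S}\Big(\frac{x_j}{p}\Big)^{w_{i^*j}(t)}\Big(\frac{1-x_j}{1-p}\Big)^{\ell_{i^*j}(t)}.$$

Trial $t$ can change only the factor with $j=a_t$, and only if $i^*$ is a challenger and $y_t\in\{i^*,j\}$. Since $x_j<p$, a win by $i^*$ gives the smaller multiplier. By (C.1), the mean multiplier is thus at most $p\cdot\frac{x_j}{p}+(1-p)\cdot\frac{1-x_j}{1-p}=1$. So $M_t$ is a nonnegative supermartingale with $M_0=1$. It equals $H_\rho/V_\rho$ when $\rho$ appears, and Fact 1 gives

$$\Pr(\rho\text{ ever appears})\le V_\rho/H_\rho.$$

Hence the expected number of failure times is at most $\sum_\rho V_\rho/(nC)^{|S|}$. Now

$$\sum_{0\le w<\ell}(1+\Delta)^w(1-\Delta)^\ell=\sum_{w\ge0}(1-\Delta^2)^w\sum_{s\ge1}(1-\Delta)^s\le\Delta^{-3}\le C,$$

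so

$$\sum_\rho\frac{V_\rho}{(nC)^{|S|}}\le\sum_{S\ne\emptyset}n^{-|S|}=\Big(1+\frac1n\Big)^{n-1}-1<2.$$

Each round in which $i^*$ is inactive is immediately preceded by a failure time, and these times are distinct. $\square$

### D.2 Proof of Lemma 4

*Proof.* Fix $i\ne i^*$ and let $\Phi_t=(1+\Delta_i)^{-X_i(t)}$. Let $D_t$ indicate that $i^*$ and $i$ meet in trial $t$ and one of them is chosen. If $D_t=0$, then $\Phi$ does not move. Given the past and $D_t=1$, (C.1) shows that its mean multiplier is at most

$$\frac{1+\Delta_i}{2}\cdot\frac1{1+\Delta_i}+\frac{1-\Delta_i}{2}\cdot(1+\Delta_i)=1-\frac{\Delta_i^2}{2}.$$

Thus $\frac{\Delta_i^2}{2}\mathbf E[\Phi_{t-1}D_t]\le\mathbf E[\Phi_{t-1}]-\mathbf E[\Phi_t]$. Since $\Phi_0=1$, summing gives $\sum_t\mathbf E[\Phi_{t-1}D_t]\le2/\Delta_i^2$.

A rematch with $i$ has $\Phi_{t-1}D_t\ge1$. The expected number of rematches is therefore at most $\sum_{i\ne i^*}2/\Delta_i^2$. Summing (R2) over $r$ finishes the proof. $\square$

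### D.3 Proof of Lemma 5

The regret due to $i$ is the expected margin of $i^*$ over $i$, and the test limits that margin on every sample path.

*Proof.* Write $w=w_{ii^*}(T)$, $\ell=\ell_{ii^*}(T)$ and $L=\log(nCT)$. A trial in which $i$ challenges $i^*$ increases $\ell$ with probability $P_{i^*|S_t}$ and $w$ with probability $P_{i|S_t}$. By the definition of $\Delta_i$,

$$R_i=\mathbf E[\ell-w]\ge\Delta_i\,\mathbf E[\ell+w].\tag{D.1}$$

Consider the last trial up to $T$ in which $i$ challenges $i^*$, and let $w',\ell'$ be the counts at the start of its round. Take both to be $0$ if there is no such trial. Challengers are active, so (C.2) with $S=\{i^*\}$ gives $I(w',\ell')\le L$; in the first round this is trivial. Fact 2 then gives $\ell'-w'\le\sqrt{2L(\ell'+w')}$. The round has at most $n$ trials, so

$$\ell-w\le\sqrt{2L(\ell+w)}+n\le\frac{\Delta_i}{2}(\ell+w)+\frac{L}{\Delta_i}+n,$$

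where the second step is the AM–GM inequality. Taking expectations and using (D.1) gives $R_i\le R_i/2+L/\Delta_i+n$. Since $R_i\le T$ is finite, the lemma follows. $\square$

## E Additional Information About the Schedule

Nothing in Section D depends on this section. It concerns the value $q=1$ used in [1]. A schedule can make $i^*$ meet an arm that it does not lead, but if the set has more than two arms, a third arm may be chosen. The count for the pair then stays unchanged.

### E.1 An Explicit Schedule

Say that $a$ *beats* $i$ if $a$ has at least as many wins as $i$ in their meetings before the current round. Wins under both anchors are pooled, so of any two arms at least one beats the other. The halving argument in [1] needs this property too. The test (C.2) is not pooled.

Fix $\theta\in[0,1]$. If no arm is active, the round plays one arbitrary singleton. Otherwise it is planned as follows, with ties broken arbitrarily.

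1. If an active arm beats all other arms, make it the anchor and assign all other active arms to it. If there are none, play it alone and end the round.
2. Otherwise, every active arm is beaten by another arm. Repeatedly take as anchor an arm that beats the most unassigned active arms other than itself, and assign those arms to it, until none remain.
3. Independently set $k_r=2$ with probability $\theta$, and $k_r=k$ otherwise.
4. Split the arms assigned to each anchor into blocks of $k_r-1$. Pad the last block with other active challengers as far as possible. Play each block with its anchor.

The greedy anchors and the padding follow [1]. Step 3 is my addition, and $\theta=0$ removes it.

**Proposition 6.** *This schedule obeys (R1) with $B=2n+k(\log_2n+2)$, and (R2) with $q=\theta+(1-\theta)/k$. Hence Corollary 2 applies for all $k\le n$ when $\theta=1/2$, and for $k=O(\log n)$ when $\theta=0$.*

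*Proof.* Unless the round is one singleton, each trial contains a newly assigned arm. There are thus at most $n$ trials, and anchors and assigned arms occupy at most $2n$ places. Among $u$ unassigned arms, one beats at least $(u-1)/2$ of the others. Each choice in step 2 therefore at least halves $u-1$, and it always assigns some arm. So there are at most $\log_2n+2$ anchors, each with fewer than $k$ places of padding. This proves (R1).

Whether the round is misanchored is decided before step 3. If it is, then $i^*$ is assigned to an arm $a$ that beats it. Just before their first meeting in the round, $X_a\le0$ still holds. This meeting is a rematch with probability $1$ if $k_r=2$, and with probability at least $P_{i^*|S_t}\ge1/k$ otherwise. This proves (R2). $\square$

### E.2 A Counterexample with Large Sets

The restriction on $k$ when $\theta=0$ cannot simply be dropped.

**Proposition 7.** *Let $\theta=0$. For arbitrarily large $n$, there are a GCC model with $\Delta_{\min}=1/3$, a tie-breaking rule, and values of $k$, $T$ and $C\ge\Delta_{\min}^{-4}$ such that $\mathbf E[R(T)]=\Omega(n^3)$, whereas the first bound in Corollary 2 would be $O(n^{5/2})$.*

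*Proof.* Let $n=3m+1$, $k=2m+1$, $h=\lceil m^{3/2}\rceil$, $C=e^{2h}$ and $T=2mh$. The arms are $i^*$, a set $D$ of $m$ decoys, and a set $F$ of $2m$ fillers. Fix $F'\subset F$ of size $m$, and let $S^\circ=\{i^*\}\cup D\cup F'$. Define the choices as follows, with all remaining sets arbitrary.

- In $S^\circ$, arm $i^*$ has probability $2/(m+2)$, each arm of $F'$ has probability $1/(m+2)$, and the decoys have probability $0$.
- In every other set containing $i^*$, arm $i^*$ is always chosen.
- In $\{a\}\cup F$ with $a\in D$, arm $a$ is always chosen.

Then $\Delta_{\min}=1/3$, $\Delta_{\max}=1$ and $\log(TC)=O(n^{3/2})$, so the bound would be $O(n^{5/2})$.

Break ties in step 1 in favor of the lowest-numbered decoy. Take $F$ as the first block, and pad the second block with $F'$. While all arms are active, a round anchored at a decoy $a$ plays $\{a\}\cup F$, at regret $k$, and then $S^\circ$.

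In such a round each filler loses to $a$ once and wins at most once. Decoys stay tied with one another, and an unused decoy has met only decoys. So each decoy beats all arms until $i^*$ is chosen while that decoy is the anchor. As long as all arms remain active, the decoys therefore serve in turn for $G_1,\dots,G_m$ rounds, where the $G_j$ are the successive waiting times for $i^*$ in independent plays of $S^\circ$.

The $G_j$ are independent geometric variables with mean $(m+2)/2$. By a union bound and Chebyshev's inequality, with probability $1-o(1)$ we have $\max_jG_j\le h$ and $\sum_jG_j\ge m^2/4$. On this event, while the decoys serve, every term in (C.2) is at most $w+\ell\le2h=\log C$, so all arms do remain active. These rounds fit into $T$ trials and cost at least $km^2/4=\Omega(n^3)$. $\square$

## F Technical Facts

**Fact 1** (Ville's inequality [10]). *If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists t:M_t\ge z)\le1/z$ for every $z>0$.*

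**Fact 2** (Pinsker's inequality [11]). *For $x\in[0,1]$, $d(x,\frac12)\ge2(x-\frac12)^2$. In particular, $I(w,\ell)\ge\frac{(\ell-w)^2}{2(\ell+w)}$ whenever $w<\ell$.*
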